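# Reconfiguration Problems for Constraint Satisfaction on Instances of Bounded Shrub-Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint satisfiability reconfiguration asks whether two solutions of a constraint satisfaction instance can be joined by a sequence of solutions, each differing from the previous one in a single variable. Hatanaka, Ito and Zhou proved that it is fixed-parameter tractable in the domain size $k$ plus tree-depth and, for list homomorphisms, in $k$ plus modular-width. We prove a strict common generalization of these theorems: the problem is fixed-parameter tractable in $k$, the arity, and the depth and number of labels of a given tree-model, the decomposition that defines shrub-depth. For binary constraints the tree-model need not be given. This yields a complexity dichotomy for list homomorphism reconfiguration on vertex-minor-closed graph classes. In contrast, finding a shortest sequence is NP-hard for 21-colorings on a class of bounded shrub-depth.

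## 1 Introduction

A reconfiguration problem asks whether one solution of a search problem can be turned into another by small changes that preserve feasibility. Graph coloring is a standard example: a step recolors one vertex, and every intermediate coloring must be proper. Replacing the inequalities on the edges by arbitrary constraints gives the reconfiguration version of the constraint satisfaction problem.

Hatanaka, Ito and Zhou [12] studied this problem under structural parameters. Their algorithms for tree-depth and modular-width rest on one reduction rule: if two parts of an instance are identical and not adjacent, then one can be deleted, because it can imitate the other.

In dense instances, identical parts may constrain each other. For example, there may be a state that only one of them can occupy at a time, and then imitation is impossible. In this paper we give a reduction rule that allows such interaction, and use it to extend both algorithms to shrub-depth. We also show that reconfiguration sequences in this setting can be long and hard to optimize.

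## 2 Problem definition and results

### 2.1 Our problem

An instance $\mathcal I$ of *constraint satisfiability reconfiguration* (CSR) consists of a hypergraph $G=(V,E)$, a domain $D$ of size $k$, a constraint $\mathcal C(X)\subseteq D^X$ for each $X\in E$, and two solutions $f_s,f_t$. A *solution* is a mapping $f\colon V\to D$ with $f|_X\in\mathcal C(X)$ for all $X\in E$. A *reconfiguration sequence* is a sequence of solutions in which consecutive members differ on one vertex. The question is whether there is such a sequence from $f_s$ to $f_t$. The *shortest variant* also specifies an upper bound on its length. Throughout, $r\ge1$ bounds the *arity*, that is, the size of the hyperedges.

In *list homomorphism reconfiguration* (LHR), $G$ is a graph and $D$ is the vertex set of a simple graph $H$. Edges must be mapped to edges, and each vertex has a list of allowed values, which we treat as a unary constraint. *Coloring reconfiguration* (CR) is the case where $H$ is complete and all lists equal $D$.

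For distinct vertices $v_1,\dots,v_j$ with $j\le r$, let $\mathcal C(v_1,\dots,v_j)\subseteq D^j$ be the constraint of $\{v_1,\dots,v_j\}$ written in this order. It equals $D^j$ if this set is not a hyperedge. We write $[m]=\{1,\dots,m\}$.

**Definition 1.** Let $T$ be a rooted tree with leaf set $V$, in which every leaf has depth $d$ and a label from $[m]$. The *meeting depth* of two leaves is the depth of their lowest common ancestor.

- $T$ is a *$(d,m)$-tree-model of a graph* on $V$ if the adjacency of two vertices depends only on their labels and their meeting depth.
- $T$ is a *$(d,m)$-tree-model of $\mathcal I$* if $\mathcal C(v_1,\dots,v_j)$ depends only on the sequence of labels of $v_1,\dots,v_j$ and the matrix of their meeting depths.

The first notion is due to Ganian et al. [7]. A graph class has *bounded shrub-depth* if all its members have $(d,m)$-tree-models for some fixed $d$ and $m$.

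### 2.2 Known and related results

CR is PSPACE-complete for $k\ge4$ [2]. Wrochna [15] proved that it remains so for some constant $k$ on graphs of bounded bandwidth. He also proved that homomorphism reconfiguration is fixed-parameter tractable (FPT) in $k$ plus the tree-depth $\mathsf{td}$. Hatanaka, Ito and Zhou [11] gave an FPT algorithm for list colorings in $k$ plus the modular-width $\mathsf{mw}$.

The closest work is [12], which proves the following. Graph parameters of a hypergraph refer to its primal graph, where two vertices are adjacent if they share a hyperedge.

- CSR is FPT in $k+\mathsf{td}$, and LHR is FPT in $k+\mathsf{mw}$.
- The shortest variant of CSR is FPT in $k$ plus the vertex cover number $\mathsf{vc}$.
- LHR is PSPACE-complete on paths for some constant $k$.

The meta-theorems of Gima et al. [9] for reconfiguring vertex sets need bounded neighborhood diversity, or bounded tree-depth together with bounded solution size.

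A non-constructive form of our tractability result follows from well-quasi-ordering. Yes-instances are closed under deleting vertices, and labeled trees of bounded depth are well-quasi-ordered [4, 7]. Hence, for fixed $k,r,d,m$, there are finitely many minimal no-instances. This argument neither finds them nor bounds their size, so it does not give a uniform algorithm.

### 2.3 Our contribution

We give a single algorithm with an explicit kernel bound. The table compares our results with those of [12].

| Problem | In [12] | In this paper |
|---|---|---|
| CSR | FPT in $k+\mathsf{td}$ | FPT in $k+r+d+m$, with the model given if $r\ge3$ (Theorem 2) |
| LHR | FPT in $k+\mathsf{td}$ and in $k+\mathsf{mw}$ | FPT in $k+d+m$ (Corollary 9) |
| Shortest CR | FPT in $k+\mathsf{vc}$ | NP-hard for $k=21$, $d=3$, $m=O(1)$ (Theorem 12) |

Section 4 shows that Theorem 2 strictly generalizes the tree-depth and modular-width theorems. It also shows that, for LHR on vertex-minor-closed classes, bounded shrub-depth is the exact limit of tractability unless P = PSPACE. Theorem 13 shows that imitation cannot prove Theorem 2.

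Proofs of statements marked (∗) are in the appendices.

### 2.4 Preliminary

For $U\subseteq V$, the instance $\mathcal I[U]$ keeps the vertices of $U$, the constraints of the hyperedges contained in $U$, and the restrictions of $f_s$ and $f_t$. If $\mathcal I$ is a yes-instance, then so is $\mathcal I[U]$: restrict a sequence and remove repetitions. A tree-model of $\mathcal I$ restricts to one of $\mathcal I[U]$.

## 3 Fixed-parameter algorithm with respect to tree-models

This section proves our main theorem.

**Theorem 2.** *Given an instance $\mathcal I$ of CSR and a $(d,m)$-tree-model of it, one can compute in polynomial time an equivalent instance $\mathcal I[U]$ with $|U|\le g(k,r,d,m)$, where $g$ is computable. Hence CSR with a given tree-model is FPT in $k+r+d+m$. For $r\le2$, it is FPT in $k+d+m$ even if the tree-model is not given.*

We will view identical parts of an instance as tokens moving through a network with one layer for each solution in a reconfiguration sequence. Since steps are reversible, the tokens may move both forward and backward. We first show that if sufficiently many tokens can cross such a network, then any number can.

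### 3.1 Routing tokens

A *layered graph* $\Gamma$ is a finite graph whose nodes are partitioned into consecutively numbered layers, with edges only between consecutive layers. Each node is either *narrow* or *wide*. We write $\Gamma[a,b]$ for the subgraph on layers $a,\dots,b$.

An *$M$-position* is an $M$-tuple of nodes of one layer in which no narrow node is repeated. Its entries are the locations of $M$ *tokens*. Two positions are *adjacent* if they are adjacent in every coordinate. Thus all tokens move simultaneously and in the same direction.

An *$M$-crossing* is a walk of $M$-positions from the first layer to the last. It is *direct* if it visits each layer once. We call $\Gamma$ *unlimited* if it has an $M$-crossing for every $M\ge1$.

**Lemma 3.** *If every layer of $\Gamma$ has at most $w$ nodes and $\Gamma$ has a direct crossing with more than $w2^w$ tokens, then $\Gamma$ is unlimited.*

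The bound does not depend on the number of layers. A related question, in which the sequence of capacities is chosen freely, is treated by max-flow min-cut duality in [3]. We also use this duality, together with the classical mountain climbing lemma (see [10]), whose standard proof we include.

For $a<b$, a *profile* is a sequence $h(0),\dots,h(n)$ in $\{a,\dots,b\}$ that starts at $a$, ends at $b$, and has steps $\pm1$. A *retiming* of $h$ is a sequence $h\circ\tau$, where $\tau$ is a walk from $0$ to $n$ in $\{0,\dots,n\}$ with steps $\pm1$.

**Lemma 4 (Mountain climbing).** *Finitely many profiles from $a$ to $b$ have a common retiming.*

*Proof.* A retiming of a retiming is a retiming, so it suffices to treat two profiles $h,h'$, of lengths $n,n'$. Form a graph on the pairs $(i,j)$ with $h(i)=h'(j)$, joining two pairs if both coordinates differ by one.

The pairs $(0,0)$ and $(n,n')$ have degree one. If exactly one of $i,j$ is an end index, then the common height is $a$ or $b$, and the degree is two. Otherwise, let $u$ and $u'$ count the neighboring indices of $i$ and $j$ of greater height. The degree is $uu'+(2-u)(2-u')$, which is even.

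Thus $(0,0)$ and $(n,n')$ are the only vertices of odd degree, so they lie in one component. A path between them gives the retiming. ∎

**Lemma 5.** *Let $\Gamma$ be a connected layered graph, and let $P$ and $Q$ be $M$-positions, each lying on some $M$-crossing. Then there is a walk of positions from $P$ to a permutation of $Q$.*

*Proof.* If $\Gamma$ has one layer, then it has one node and $P=Q$. Otherwise, by moving along the crossings, we may assume that $P=(p_1,\dots,p_M)$ and $Q=(q_1,\dots,q_M)$ are their first positions. Let $(q'_1,\dots,q'_M)$ be the last position of the crossing from $Q$. For all $i,j\in[M]$, choose a walk $W_{ij}$ in $\Gamma$ from $p_i$ to $q'_j$.

By Lemma 4, we may assume that the two crossings and all the walks $W_{ij}$ follow the same sequence $h$ of layers. Let $H(0),\dots,H(z)$ be the sequence that traverses $h$ forward and then backward, $M$ times. Its $M$ forward traversals occupy pairwise disjoint time intervals.

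Build a directed network with a vertex $(v,\theta)$ for every time $0\le\theta\le z$ and every node $v$ of layer $H(\theta)$. Add an arc from $(v,\theta)$ to $(v',\theta+1)$ whenever $vv'$ is an edge. Copies of narrow nodes have capacity one, while copies of wide nodes and all arcs have infinite capacity. For each $i$, add a source of capacity one with an arc to $(p_i,0)$, and a sink of capacity one with an arc from $(q_i,z)$.

Let $S$ be any set of fewer than $M$ vertices of capacity one. We show that $S$ does not separate the sources from the sinks.

- Following the crossing from $P$ back and forth gives $M$ paths from the sources to time $z$ that share no vertex of capacity one. One of them, say the $i$-th, avoids $S$.
- Likewise, the crossing from $Q$ gives $M$ paths from time $0$ to the sinks. One of them, say the $j$-th, avoids $S$.
- The time interval of some forward traversal contains no vertex of $S$.

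Follow the first path up to that interval, follow $W_{ij}$ during it, and follow the second path afterward. This joins a source to a sink and avoids $S$.

By the max-flow min-cut theorem, there are $M$ source–sink paths sharing no vertex of capacity one. They use every source and every sink, and at each time their nodes form a position. This is the required walk. ∎

*Proof of Lemma 3.* Call a layer *inner* if it is neither first nor last. We prove the following by induction on $u\ge1$; the lemma is the case $u=w$.

> If $\Gamma$ is not unlimited, all its layers have at most $w$ nodes, and its inner layers have at most $u$ nodes, then a direct crossing has at most $w2^u$ tokens.

Fix a direct crossing with $N\ge1$ tokens. Choose $a\le b$ with $b-a$ minimum such that $\Gamma[a,b]$ is not unlimited.

Suppose that $b-a\le1$. Every token visits a narrow node of $\Gamma[a,b]$, since otherwise its route could carry any number of tokens. Hence $N\le2w\le w2^u$.

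Now let $b-a\ge2$. Let $K_1,\dots,K_c$ be the components of $\Gamma[a+1,b-1]$ that meet all its layers. Every token passes through exactly one of them, so $1\le c\le u$.

**Case 1: $c=1$.** Fix $M$. By minimality, $\Gamma[a,b-1]$ has an $M$-crossing. Its part after the last visit to layer $a$ is an $M$-crossing of $K_1$. The first position $P$ of this part is adjacent to a position in layer $a$.

Symmetrically, some $M$-crossing of $K_1$ ends in a position $Q$ adjacent to a position in layer $b$. Lemma 5 joins $P$ to a permutation of $Q$, which gives an $M$-crossing of $\Gamma[a,b]$. As $M$ was arbitrary, this contradicts the choice of $a$ and $b$.

**Case 2: $c\ge2$.** Let $\Gamma_i$ be induced by $K_i$ and the layers $a$ and $b$. It is not unlimited, since its crossings are crossings of $\Gamma[a,b]$. Its inner layers have at most $u-c+1<u$ nodes. The tokens passing through $K_i$ form a direct crossing of $\Gamma_i$. By induction,
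$$N\le c\,w\,2^{u-c+1}\le w2^u.\qquad∎$$

### 3.2 Reduction rule

**Definition 6.** Disjoint vertex sets $B_i=\{v_i^1,\dots,v_i^p\}$, $i\in[M]$, are *interchangeable blocks* if the following holds for every permutation $\sigma$ of $[M]$: the map that sends each $v_i^j$ to $v_{\sigma(i)}^j$ and fixes all other vertices preserves $f_s$, $f_t$ and the constraints of all tuples.

Unlike in the rule of [12], a constraint may involve several blocks. Define
$$N(p)=w2^w+1,\qquad\text{where } w=rk^p .$$

**Lemma 7 (Reduction rule).** *Let $B_1,\dots,B_M$ be interchangeable blocks of size $p$, with $M\ge N=N(p)$. Let $\mathcal I'=\mathcal I[V\setminus\bigcup_{i>N}B_i]$. Then $\mathcal I$ is a yes-instance if and only if $\mathcal I'$ is.*

*Proof.* The only-if direction was noted in Section 2.4. For the converse, let $R$ be the set of vertices outside all blocks. The *state* of $B_i$ under an assignment $f$ is $(f(v_i^1),\dots,f(v_i^p))\in D^p$. Let $\#_f(q)$ be the number of blocks in state $q$.

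**Claim.** *Let $f$ be a solution of $\mathcal I'$. Suppose that $f'\colon V\to D$ agrees with $f$ on $R$, and that $\min\{\#_{f'}(q),r\}\le\#_f(q)$ for every state $q$. Then $f'$ is a solution of $\mathcal I$.*

Indeed, a hyperedge meets at most $\min\{\#_{f'}(q),r\}$ blocks that have state $q$ under $f'$. So some permutation of $[M]$ sends every block it meets to one of the first $N$ blocks having the same state under $f$. The image of the hyperedge lies in $\mathcal I'$ and has the same constraint. Its values under $f$ equal those of the original hyperedge under $f'$. This proves the claim.

Let $f_0,\dots,f_\ell$ be a reconfiguration sequence for $\mathcal I'$. We build a layered graph $\Gamma$ with layers $0,\dots,\ell$. For each state $q$, layer $j$ contains the following nodes *of state $q$*:

- if $\#_{f_j}(q)>r$, one wide node, representing all blocks in state $q$;
- otherwise, one narrow node for each block in state $q$.

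For each $i\in[N]$, join the nodes representing $B_i$ in consecutive layers. Every layer has at most $w=rk^p$ nodes, and the blocks form a direct $N$-crossing. By Lemma 3, $\Gamma$ has an $M$-crossing.

An $M$-position $P$ in layer $j$ defines an assignment $f_P\colon V\to D$. It agrees with $f_j$ on $R$ and gives $B_i$ the state of the $i$-th node of $P$. It is a solution by the claim. Since $N>r$, layers $0$ and $\ell$ each consist of one wide node, and their positions define $f_s$ and $f_t$.

It remains to connect $f_P$ and $f_{P'}$ for adjacent positions $P$ and $P'$ in layers $j$ and $j+1$. By reversibility, this also covers the backward steps of the crossing.

If $f_j$ and $f_{j+1}$ differ on $R$, then all edges between these layers join nodes of equal state. So $f_P$ and $f_{P'}$ differ on one vertex.

Otherwise, one block changes from a state $q$ to a state $q'$ that differs from $q$ in one coordinate. Its edge $e$ is the only edge between these layers whose ends have different states. If $e$ has a narrow end, then at most one token uses it, and $f_P$ and $f_{P'}$ differ on at most one vertex.

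If both ends of $e$ are wide, then $\#_{f_j}(q)>r$ and $\#_{f_j}(q')=\#_{f_{j+1}}(q')-1\ge r$. Change the blocks whose tokens use $e$ one at a time. Only the numbers of blocks in states $q$ and $q'$ change, so every intermediate assignment is a solution by the claim applied to $f_j$. ∎

### 3.3 Kernelization

We first record that tree-models of binary instances can be found. For graphs, an FPT algorithm is due to Gajarský and Kreutzer [6].

**Lemma 8 (∗).** *For $r\le2$, one can find a $(d,m)$-tree-model of $\mathcal I$, or decide that none exists, in FPT time with parameter $k+d+m$.*

*Proof of Theorem 2.* Append $(f_s(v),f_t(v))$ to the label of each vertex $v$, and process the tree-model from the leaves to the root.

At each node, group the already reduced subtrees of its children by isomorphism of labeled rooted trees. Fix isomorphisms within each class. Every permutation of a class then extends to a label-preserving automorphism of the current tree. By Definition 1, the leaf sets of its members are interchangeable blocks. If they have size $p$ and there are more than $N(p)$ of them, keep only $N(p)$. By Lemma 7, this preserves the answer.

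The procedure takes polynomial time, because tree isomorphism does and $N(p)$ need not be evaluated beyond $|V|$.

We claim that a reduced subtree of height $j$ has at most $n_j$ leaves and one of at most $\tau_j$ isomorphism types, where
$$n_0=1,\quad \tau_0=mk^2,\qquad n_{j+1}=\tau_j\,N(n_j)\,n_j,\quad \tau_{j+1}=(N(n_j)+1)^{\tau_j}.$$
Indeed, a reduced subtree of height $j+1$ is determined by its number of child subtrees of each type, and each of these numbers is at most $N(n_j)$.

We can therefore take $g(k,r,d,m)=n_d$, which is bounded by a tower of exponentials of height $O(d)$ in $k+r+m$. The remaining instance has at most $k^{n_d}$ solutions and is solved by breadth-first search. The last assertion of the theorem follows from Lemma 8. ∎

## 4 Graph parameters

**Corollary 9.** *LHR on graphs that have a $(d,m)$-tree-model is FPT in $k+d+m$. The model need not be given.*

*Proof.* Appending the lists to the labels shows that the instance has a $(d,m2^k)$-tree-model. Apply Theorem 2 with $r=2$. ∎

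The next proposition shows that the tree-depth and modular-width theorems of [12] are special cases of Theorem 2 and Corollary 9.

**Proposition 10 (∗).**

1. *An instance of CSR has arity at most $\mathsf{td}$ and has a $(\mathsf{td}+1,m)$-tree-model with $m\le\mathsf{td}\cdot2^{(k+1)^{\mathsf{td}}}$. This model can be found in FPT time with parameter $k+\mathsf{td}$.*
2. *The graph of an instance of LHR has a $(2k,m)$-tree-model, where $m$ is bounded by a computable function of $k+\mathsf{mw}$.*

The generalization is strict. For $n\ge3$, the graph $K_{n,n}$ minus a perfect matching has a $(2,2)$-tree-model: label the vertices by their sides and make the ends of each removed edge siblings. Its modular-width is $2n$, since it is prime, and its tree-depth is at least $n$, since it is $(n-1)$-regular.

We also obtain a dichotomy. A *vertex-minor* of a graph is obtained by repeatedly deleting a vertex or complementing the subgraph induced by the neighborhood of a vertex.

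**Corollary 11.** *Let $\mathcal G$ be a graph class closed under vertex-minors. If $\mathcal G$ has bounded shrub-depth, then LHR on $\mathcal G$ is FPT in $k$. Otherwise, it is PSPACE-complete for some constant $k$.*

*Proof.* The first case is Corollary 9. Kwon, McCarty, Oum and Wollan [13] proved that the graphs excluding a fixed path as a vertex-minor have bounded shrub-depth. So in the second case $\mathcal G$ contains all paths, on which LHR is PSPACE-complete for some constant $k$ [12, Section 5]. ∎

## 5 Length of reconfiguration sequences

We prove two theorems in this section.

**Theorem 12.** *For some constant $m$, the shortest variant of CR is NP-hard for $k=21$ on graphs with a given $(3,m)$-tree-model.*

**Theorem 13.** *For all $h,n\ge1$, there is a yes-instance of CR with $k=21$ whose graph has $O(hn)$ vertices and a $(2,O(h))$-tree-model, and in which every reconfiguration sequence from $f_s$ to $f_t$ has length at least $n^h$.*

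If every deleted vertex imitates a vertex of the kernel, as in [11, 12, 15], then for fixed parameters every yes-instance has a sequence of linear length. By Theorem 13, no such argument proves Theorem 2.

### 5.1 Gadgets

We describe both constructions by CNF formulas. A *flip sequence* is a sequence of satisfying assignments that changes one variable at a time.

Each variable has one of the eleven *kinds* $x_1,x_2,x_3,x_4,y_1,y_2,y_3,c,z,\alpha,\beta$. An *exclusion clause* forbids a variable of kind $\alpha$ and one of kind $\beta$ from both being $1$. All other clauses are *ordinary*. The variables of an ordinary clause will have distinct kinds, not including both $\alpha$ and $\beta$.

**From formulas to colorings.** Use the colors $(\kappa,0)$ and $(\kappa,1)$ for each kind $\kappa$, and identify $(\alpha,1)$ with $(\beta,1)$. This leaves 21 colors.

- A variable of kind $\kappa$ becomes a vertex with list $\{(\kappa,0),(\kappa,1)\}$.
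- An exclusion clause becomes an edge.
- An ordinary clause becomes a vertex adjacent to its variables. For each literal, its list contains the color of the variable that makes the literal false. The clause vertex can take this color exactly when the literal is true.

We enforce the lists in the standard way [2]. Add a clique colored with all 21 colors, and join every other vertex to the clique vertices whose colors are missing from its list. No clique vertex can ever be recolored. Extend the initial and target assignments to proper colorings arbitrarily.

Every reconfiguration sequence induces a flip sequence. Conversely, when a variable is flipped, each clause containing it has another true literal. So we can recolor the adjacent clause vertices to the colors of such literals, and then recolor the variable. At the end we give the clause vertices their target colors. Thus a flip sequence of length $F$ is simulated in at most $(F+1)\nu$ steps, where $\nu$ is the number of vertices.

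**Units.** A *unit* has four variables, with clauses expressing $x_1\ge x_2\ge x_3\ge x_4$. Its *state* is their sum. It is *busy* if $x_1=1$ and $x_4=0$. Being busy, being in state 1 and being in state 3 are each a conjunction of two literals.

A flip changes the state by at most one. So whenever a unit goes from state 0 to state 4, there is a *busy stretch*: a time interval that starts in state 1, ends in state 3, and throughout which the unit is busy.

**Exclusive families.** To make a family of gadgets *exclusive*, give each member $e$ two variables $\alpha_e,\beta_e$. Add the clauses
$$e\text{ busy}\to\alpha_e,\qquad e\text{ busy}\to\beta_e,\qquad \neg\alpha_e\vee\neg\beta_{e'}\quad(e\ne e').$$
Then at most one member is busy at a time. Conversely, a sequence in which at most one member is busy at a time extends to these variables: raise $\alpha_e,\beta_e$ just before $e$ becomes busy, and lower them just after it ceases to be busy. We leave these flips implicit.

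In both constructions, all variables are initially $0$. In the target assignment, the $x$- and $y$-variables are $1$ and all others are $0$.

### 5.2 Proof of Theorem 12

We reduce from 3-Partition, which is strongly NP-hard [8]. We are given positive integers $a_1,\dots,a_p$ in unary, with sum $L=qB$. We must decide whether they can be partitioned into $q$ parts of sum $B$.

Create $p$ *item groups*, the $i$-th with $a_i$ units, and $q$ *bin groups*, each with $B$ units. Each group has variables $y_1,y_2,y_3$ and is *busy* if $y_1=1$ and $y_3=0$. Add two global variables $c,z$ and the following conditions.

1. For each unit and its group, $y_1\ge y_2\ge x_1$ and $x_4\ge y_3$.
2. A unit in state 1 forces $c=0$, and a unit in state 3 forces $c=1$.
3. Each of four families is exclusive: the item groups, the bin groups, the units of item groups, and the units of bin groups.
4. A busy item group forces $z=0$. A bin group with $(y_1,y_2)=(1,0)$ forces $z=1$.

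**Lemma 14.** *If the partition exists, then there is a flip sequence of length at most $34L$ that flips $c$ exactly $2L$ times. Conversely, if some flip sequence flips $c$ at most $2L$ times, then the partition exists.*

*Proof.* Given a partition, assign its parts to the bins and process the bins in turn. To start a bin, raise $z$, raise the bin's $y_1$ and $y_2$, and lower $z$. Then process its items in turn.

To process an item, raise its $y_1$ and $y_2$, and pair its units with unused units of the bin. For each pair, move both units to state 2, raise $c$, move both to state 4, and lower $c$. When all units of a group have reached state 4, raise its $y_3$.

This uses $2L$ flips of $c$, $2q$ flips of $z$, eight flips per unit and seven per group. The total is at most $34L$.

For the converse, call a flip of $c$ from $0$ to $1$ a *tick*. There are at most $L$ ticks, and every busy stretch contains one by condition 2. Each family of units is exclusive and has $L$ members. Hence there are exactly $L$ ticks, every unit is busy at exactly one tick, and every tick belongs in this way to one unit of each family.

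It follows that a unit is never in state 4 before its tick and never in state 0 after it. By condition 1, a group is therefore busy at all times from the first to the last tick of its units. By condition 3, the ticks of each group are consecutive. In particular, the bins divide the ticks into $q$ intervals of length $B$.

Let $1\le j<q$, and consider the bin that owns tick $jB+1$. At tick $jB$ it has $y_3=0$ and is not busy, so $y_1=y_2=0$. At tick $jB+1$ it has $y_1=y_2=1$. In between it passes through $(y_1,y_2)=(1,0)$, and at that moment no item group is busy by condition 4.

Thus the ticks of each item lie within the interval of one bin. This gives the partition. ∎

Now construct the coloring instance, say with $\nu$ vertices, and put $W=(34L+1)\nu+1$. Replace the vertex $c$ by $W$ pairwise nonadjacent copies with the same neighbors and the same initial and target colors. Set the length bound to $(2L+1)W-1$.

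If the partition exists, simulate the sequence of Lemma 14, recoloring all copies whenever $c$ flips. The length is at most $2LW+(34L+1)\nu=(2L+1)W-1$. Conversely, in a sequence within this bound, some copy is recolored at most $2L$ times. Reading this copy as $c$ gives a flip sequence, and Lemma 14 gives the partition.

For the tree-model, make the groups children of the root and the units children of their groups. Assign an owner to each vertex:

- a unit owns its variables and the ordinary clauses containing them;
- a group owns its variables and the remaining ordinary clauses containing them;
- the root owns $z$, the copies of $c$, and the clique.

Hang each vertex from its owner by a private path ending at depth 3. Label it by its role in the construction and the family of its owner, giving the clique vertices distinct labels. This uses constantly many labels.

For any pair of labels, either all corresponding pairs of vertices are adjacent, or none are, or adjacency is decided by whether they lie in the same unit or in the same group. The meeting depth determines the latter. ∎

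### 5.3 Proof of Theorem 13

Create levels $1,\dots,h$. Level $i$ consists of an exclusive family of $n$ units and two variables $y_1^i,y_3^i$, with $y_1^i\ge x_1$ and $x_4\ge y_3^i$ for each of its units. For $i>1$, a unit of level $i$ forces $y_1^{i-1}=0$ when in state 1, and $y_3^{i-1}=1$ when in state 3.

A tree-model is obtained as in Section 5.2, with the units as children of the root, the $y$-variables owned by the root, and the levels added to the labels. It has depth 2 and $O(h)$ labels.

We show by induction on $i$ that the formula of levels $1,\dots,i$ has a flip sequence to its target. First raise $y_1^i$. For each unit of level $i$ in turn, move it to state 2, run the sequence for the lower levels, and move it to state 4. Unless this is the last unit, then run the lower sequence backward. Finally raise $y_3^i$. The lower levels move only while all units of level $i$ are in even states, so all clauses hold.

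For the lower bound, call a time interval a *pass of level $i$* if all units of level $i$ start in state 0 and end in state 4. A pass of level 1 has at least $n$ flips. For $i>1$, a pass of level $i$ contains a busy stretch of each of its $n$ units, and these stretches are disjoint. Each starts with $y_1^{i-1}=0$ and ends with $y_3^{i-1}=1$, so it is a pass of level $i-1$.

Hence a pass of level $i$ has at least $n^i$ flips. The whole sequence is a pass of level $h$. ∎

## 6 Conclusion

We extended the tree-depth and modular-width algorithms of [12] to tree-models, using a reduction rule for identical parts that may constrain each other. For the shortest variant, no such extension exists unless P = NP.

We leave two questions open. Can the tree-model be omitted from the input when the arity is at least three? For fixed $k,r,d,m$, does every yes-instance have a reconfiguration sequence of polynomial length? By Theorem 13, the degree of the polynomial would have to depend on the parameters.

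## A Proof of Lemma 8

We use iterative compression, adding the vertices one at a time. If some $\mathcal I[U]$ has no $(d,m)$-tree-model, then neither has $\mathcal I$.

Suppose that we have a model of $\mathcal I[U]$, and let $v\notin U$. Attach $v$ to the root by a path of length $d$, give it a new label, and append $\mathcal C(u,v)$ to the label of each $u\in U$. The result is a model $T^+$ of $\mathcal I[U\cup\{v\}]$ with at most $m2^{k^2}+1$ labels. It remains to find one with $m$ labels.

A *signature* $S$ assigns a unary constraint to each label in $[m]$, and a binary constraint to each triple of two labels and a depth less than $d$. We try all signatures; their number depends only on $k,d,m$.

Given $S$ and a labeling $\lambda\colon U\cup\{v\}\to[m]$, define partitions $\mathcal P_0,\dots,\mathcal P_d$ of $U\cup\{v\}$. The partition $\mathcal P_0$ has one part. To obtain $\mathcal P_{i+1}$, join distinct vertices $u,u'$ in the same part of $\mathcal P_i$ if
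$$\mathcal C(u,u')\ne S(\lambda(u),\lambda(u'),i)$$
for at least one of their two orders, and take the connected components. Call $\lambda$ *good* if the unary constraints agree with $S$ and $\mathcal P_d$ consists of singletons.

If $\lambda$ is good, the nested partitions form a $(d,m)$-tree-model, because two vertices with meeting depth $i$ were not joined at stage $i$. Conversely, suppose that some model has labeling $\lambda$ and constraints given by $S$. By induction on $i$, each part of $\mathcal P_i$ lies below a single node of depth $i$ of that model. So $\lambda$ is good.

The constraint of a pair is determined by its labels and meeting depth in $T^+$, and connectivity is expressible in monadic second-order logic. Hence goodness is expressed on $T^+$ by a monadic second-order formula with $m$ free set variables. The formula can be constructed, and its length is bounded by a computable function of $k,d,m$. By Courcelle's theorem [1, 5], sets satisfying such a formula on a labeled tree can be found, if they exist, in FPT time with the formula length as parameter. ∎

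## B Proof of Proposition 10

**Part 1.** Compute a tree-depth decomposition of the primal graph in FPT time [14]. This is a rooted forest $F$ on $V$, with vertices at depths $1,\dots,\mathsf{td}$, in which every hyperedge is a chain of the ancestor order. In particular, the arity is at most $\mathsf{td}$.

Add a common root at depth 0. From each node $v$ of $F$, hang a new path ending at depth $\mathsf{td}+1$, whose leaf represents $v$. If $v$ has depth $i$ in $F$, its label records $i$ and, for each $J\subseteq[i-1]$, the constraint of the tuple formed by its ancestors at the depths in $J$, in order, followed by $v$. For each $i$ there are at most $2^{k(k+1)^{i-1}}$ labels, which gives the stated bound.

Two vertices are comparable in $F$ exactly when the meeting depth of their leaves equals the smaller of their depths in $F$. So the labels and meeting depths determine whether a tuple is a chain. If it is not, its constraint is trivial. If it is, the constraint can be read from the label of its deepest vertex.

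**Part 2.** The graph maps homomorphically to a simple graph on $k$ vertices, so its clique number is at most $k$. Consider its modular decomposition tree. A prime node has at most $\mathsf{mw}$ children, and a series node has at most $k$.

The quotient graph of a prime or series node is connected, so each child module has smaller clique number than its parent. No child of a parallel node is parallel. Hence the tree has depth at most $2k-1$. Extend its leaves by paths to depth $2k$.

The label of a vertex records, for each internal node above it in the decomposition, the depth of that node and whether it is parallel. For a node that is not parallel, it also records the quotient graph on the numbered children and the number of the child containing the vertex.

The number of labels is bounded by a computable function of $k+\mathsf{mw}$. The adjacency of two vertices is determined by the entries of their labels at their meeting depth. ∎
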